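\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[Finite length of projection and contraction algorithms]{Finite length of projection and contraction algorithms with inertia and outer perturbations, with an application to cyclic projections}
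\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the length of the sequences generated by projection and contraction algorithms for monotone variational inequalities in $\R^n$. Suppose that the numerical range of the Jacobian of the mapping stays in a fixed sector of half-angle less than $\pi/2$. We prove that the length, in the presence of inertia and arbitrary outer perturbations, is at most a constant times the sum of the initial distance to the solution set and the total size of the perturbations. The constant depends only on the dimension, the sector and the parameters of the algorithm. No objective function or error bound is needed, and the sector condition is necessary for such a bound to be uniform under affine substitutions. It follows that inertia is automatically a bounded perturbation and that the residuals of the iterates are summable. The proof extends the Manselli--Pucci length theorem from gradient flows to all contraction semigroups with a fixed point and with orbits of bounded turning. As an application, cyclic projections onto any finite family of closed convex sets in $\R^n$ have finite length whenever a cycle exists.
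\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of $\R^n$ and let $F:\R^n\to\R^n$. The variational inequality (VI) problem asks for $x^*\in C$ with
\begin{equation}\label{vip}
\ip{F(x^*)}{x-x^*}\ge0,\qquad\forall x\in C.
\end{equation}
The projection and contraction algorithms (PC-algorithms) of He \cite{He} and Sun \cite{Sun}, see also \cite{ST,CGH}, share the predictor $y^k=P_C(x^k-\beta_kF(x^k))$ with the extragradient method \cite{Kor}. With
\[
d^k=x^k-y^k-\beta_k(F(x^k)-F(y^k)),\qquad \rho_k=\frac{\ip{x^k-y^k}{d^k}}{\|d^k\|^2},\qquad\gamma\in(0,2),
\]
the next iterate is $x^k-\gamma\rho_kd^k$ in PC-algorithm I and $P_C(x^k-\gamma\rho_k\beta_kF(y^k))$ in PC-algorithm II. The usual assumptions are the following.

\begin{condition}\label{c1}
Problem \eqref{vip} has a solution. We write $SOL(C,F)$ for the set of solutions.
\end{condition}

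\begin{condition}\label{c2}
$F$ is monotone and Lipschitz continuous on $\R^n$, with Lipschitz constant $L$.
\end{condition}

Dong, Gibali, Jiang and Ke \cite{DGJK} showed that both algorithms converge under summable perturbations, and that weighted averages of the iterates keep the rate $O(1/t)$. They then regarded an inertial term $\alpha_k(x^k-x^{k-1})$ as a perturbation, and obtained convergent inertial PC-algorithms under the hypothesis
\begin{equation}\label{hyp}
\sum_k\alpha_k\|x^k-x^{k-1}\|<+\infty .
\end{equation}
They enforce \eqref{hyp} by an online safeguard, and remark that in practice the safeguard may never be activated \cite[Remark 5.1]{DGJK}. For a constant inertial parameter, \eqref{hyp} says that the sequence has \emph{finite length}. This raises two questions. For which VIs do the PC-algorithms have finite length? And is finite length, like convergence, resilient to perturbations?

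Length bounds are known to follow from linear convergence or, for descent methods, from the Kurdyka--{\L}ojasiewicz inequality \cite{ABS}. The constants then depend on the data. Bounds which depend only on the dimension go back to Manselli and Pucci \cite{MP}, who treated steepest descent curves of quasiconvex functions. Their argument applies to all \emph{self-contracted} curves, that is, curves which approach each of their later points monotonically \cite{DDDL,LMV}, and to a relaxation of this class \cite{DDD}. Gupta, Balakrishnan and Ramdas \cite{GBR} and B\"ohm and Daniilidis \cite{BD} proved that exact gradient descent with steps at most $1/L$ is self-contracted. In \cite{BD} the same is shown for the proximal gradient method, for averaged projections and for alternating projections onto two sets. All of these methods minimize a function. Without one, self-contractedness fails already for strongly monotone linear maps of the plane, whose orbits can be slowly converging spirals. Inertia is a further obstacle: Ryu \cite{Ryu} recently showed that the Nesterov flow of a convex function can have infinite length.

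The purpose of this paper is to show that a length bound does not require an objective function. The property which governs it is the following.

\begin{condition}\label{c3}
There is $\sigma\ge0$ such that, for almost every $x\in\R^n$,
\begin{equation}\label{sector}
|\ip{F'(x)u}{v}-\ip{F'(x)v}{u}|\le\sigma\big(\ip{F'(x)u}{u}+\ip{F'(x)v}{v}\big),\qquad\forall u,v\in\R^n.
\end{equation}
\end{condition}

Gradients of convex functions are the case $\sigma=0$. The condition holds for strongly monotone Lipschitz mappings, and it is preserved by sums and by the substitution $F\mapsto E^TF(E\,\cdot)$ with any matrix $E$. Thus it covers the asymmetric traffic equilibrium models of \cite{BG}. It allows arbitrarily degenerate solutions, and $\sigma$ need not be small.

Our main result, Theorem \ref{main}, states that under Conditions \ref{c1}--\ref{c3} both PC-algorithms, with constant inertia in an explicit range and with outer perturbations $e^k$, satisfy
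\begin{equation}\label{intro}
\sum_{k}\|x^{k+1}-x^k\|\le c\Big(\dist(x^0,SOL(C,F))+\sum_k\|e^k\|\Big).
\end{equation}
Here $c$ depends only on $n$, $\sigma$ and the parameters of the algorithm. So \eqref{hyp} becomes a conclusion. Theorem \ref{converse} gives the converse: \eqref{intro} holds uniformly over the affine transforms of $F$ if and only if $F$ satisfies Condition \ref{c3}. Without this condition the length can be infinite in $\R^2$ (Example \ref{ex1}).

The proof has two parts, neither of which is tied to the PC-algorithms. Theorem \ref{potential} characterizes the maximal monotone operators on $\R^n$ for which the length of the orbits is controlled by the decrease of a Lipschitz function. Theorem \ref{transfer} passes from such a function to perturbed iterations, which need not be nonexpansive. Together they also give finite length for cyclic and string-averaging projections onto any number of convex sets (Theorem \ref{cyclic}). For three or more sets this case is not covered by \cite{BD}, and the limit cycles have no variational characterization \cite{BCC}. We are not aware of an earlier length bound of this kind for cyclic projections, or for nonlinear flows under a sector condition, even without perturbations.

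The paper is organized as follows. Section \ref{sec:pre} contains the preliminaries. Orbits of monotone operators are studied in Section \ref{sec:flow}, and perturbed iterations in Section \ref{sec:transfer}. Section \ref{sec:pc} proves the length estimate for the PC-algorithms and its converse. Section \ref{sec:app} treats cyclic projections and sparse signal recovery.

\section{Preliminaries}\label{sec:pre}

Let $\HH$ be a real Hilbert space. We write $P_D$ and $N_D$ for the metric projection onto a closed convex set $D$ and its normal cone, so that $y=P_D(x)$ if and only if $x-y\in N_D(y)$. The domain and graph of a set-valued operator $A$ are $\dom A$ and $\gra A$. Under Condition \ref{c2}, the operator $F+N_C$ is maximal monotone and its zero set is $SOL(C,F)$ \cite{Rock}. The rotation of $\R^2$ by $\pi/2$ is denoted by $J$.

\begin{lemma}[{\cite[Chapter II and Theorem 3.1]{Brezis}}]\label{brezis}
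Let $A$ be maximal monotone on $\HH$. Then $\overline{\dom A}$ is convex, and $(I+sA)^{-1}$ is defined on $\HH$ for every $s>0$. There is a semigroup $\{S(t)\}_{t\ge0}$ of nonexpansive self-mappings of $\overline{\dom A}$, fixing the zeros of $A$, with the following property. If $(x,a)\in\gra A$, then the orbit $p(t)=S(t)x$ stays in $\dom A$, is $\|a\|$-Lipschitz, and satisfies $-\dot p(t)\in Ap(t)$ for almost every $t$.
\end{lemma}

We need a form of Condition \ref{c3} for set-valued operators. Given $(x_i,a_i)\in\gra A$, $i=1,2,3$, put $m_{ij}=\ip{a_i-a_j}{x_i-x_j}$ and
\[
m_{123}=m_{12}+m_{13}+m_{23},\qquad \omega_{123}=\ip{a_1-a_3}{x_2-x_3}-\ip{a_2-a_3}{x_1-x_3}.
\]

\begin{definition}\label{defsec}
A monotone operator is \emph{$\kappa$-sectorial}, where $\kappa\ge1$, if $|\omega_{123}|\le\kappa\,m_{123}$ for any three points of its graph.
\end{definition}

Expanding the inner products gives
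\begin{align}
2\big(\ip{a_1}{x_1-x_2}+\ip{a_2}{x_2-x_3}+\ip{a_3}{x_3-x_1}\big)&=m_{123}-\omega_{123},\label{cyc}\\
2\ip{a_1-a_3}{x_2-x_3}&=m_{13}+m_{23}-m_{12}+\omega_{123}.\label{pol}
\end{align}
By \eqref{cyc}, $1$-sectorial means $3$-cyclically monotone. In particular, convex subdifferentials and normal cones are $1$-sectorial. Definition \ref{defsec} is a symmetric variant of the angle-boundedness of Br\'ezis and Browder \cite{BB}. By \eqref{pol}, a $\kappa$-sectorial operator satisfies
\begin{equation}\label{three}
|\ip{a_1-a_3}{x_2-x_3}|\le\kappa\,m_{123}.
\end{equation}
Both $m_{123}$ and $\omega_{123}$ are linear in $(a_1,a_2,a_3)$. Hence sums and positive multiples of $\kappa$-sectorial operators are $\kappa$-sectorial. We call
\begin{equation}\label{transform}
\xi\mapsto E^TF(\bar x+E\xi)-\bar q,\qquad E\in\R^{n\times m},\ \bar x\in\R^n,\ \bar q\in\R^m,
\end{equation}
an \emph{affine transform} of $F$ on $\R^m$. Its quantities $m_{ij}$ and $\omega_{123}$ at points $\xi_i$ equal those of $F$ at $\bar x+E\xi_i$. So it is $\kappa$-sectorial whenever $F$ is.

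\begin{lemma}\label{local}
Assume Condition \ref{c2}. If Condition \ref{c3} holds, then $F$ is $35(1+\sigma)$-sectorial. If $F$ is $\kappa$-sectorial, then Condition \ref{c3} holds with $\sigma=3\kappa$.
\end{lemma}

\begin{proof}
For the second assertion, let $F$ be differentiable at $x$. Use the points $x+tu$, $x+tv$, $x$ and let $t\to0$. The quadratic form of $F'(x)$ is nonnegative, so its value at $u-v$ is at most twice the sum of its values at $u$ and $v$. This gives \eqref{sector} with $\sigma=3\kappa$.

For the first assertion we may assume that $F$ is smooth, since mollification preserves monotonicity and \eqref{sector}. Fix $x_1,x_2,x_3$. Let $v_1,v_2,v_3$ be unit vectors in $\R^2$ with sum zero, choose $\bar x,E$ with $\bar x+Ev_i=x_i$, and put $G(\xi)=E^TF(\bar x+E\xi)$. Then $G$ is monotone, and \eqref{sector} applied to the columns of $E$ reads $|\curl G|\le\sigma\dv G$. Affine interpolation gives
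\[
G(v_i)=g+\Omega Jv_i+Nv_i,\qquad i=1,2,3,
\]
with $g\in\R^2$, $\Omega\in\R$ and $N$ symmetric. Thus $|\omega_{123}|=3\sqrt3\,|\Omega|$ and $m_{ij}=\ip{N(v_i-v_j)}{v_i-v_j}$.

On the unit circle the quadratic form of $N$ equals $\frac12\operatorname{tr}N+\varrho\cos(2\phi-\phi_0)$ for some $\varrho\ge0$ and $\phi_0$. In the three directions $v_i-v_j$ it is nonnegative, the three cosines add up to zero, and one of them is at most $-1/2$. Hence $m_{123}=\frac92\operatorname{tr}N$, $\varrho\le\operatorname{tr}N$ and $\|N\|\le m_{123}/3$.

The mapping $\tilde G=G-g-\Omega J$ is monotone. Given $\xi$ with $\|\xi\|=1/4$, choose $i$ with $\ip{\tilde G(\xi)}{v_i}\ge\|\tilde G(\xi)\|/2$. Then
\[
\tfrac14\|\tilde G(\xi)\|\le\ip{\tilde G(\xi)}{v_i-\xi}\le\ip{Nv_i}{v_i-\xi}\le\tfrac54\|N\|,
\]
so $\|\tilde G(\xi)\|\le\frac53m_{123}$. Now integrate $|2\Omega+\curl\tilde G|\le\sigma\dv\tilde G$ over the disc $\|\xi\|\le1/4$. Green's formulas give
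\[
2|\Omega|\cdot\frac{\pi}{16}\le(1+\sigma)\cdot\frac\pi2\cdot\frac53\,m_{123}.
\]
Therefore $|\omega_{123}|\le20\sqrt3\,(1+\sigma)m_{123}\le35(1+\sigma)m_{123}$.
\end{proof}

\section{The length of the orbits of sectorial operators}\label{sec:flow}

In this section and the next, $A$ is a maximal monotone operator on $\HH$ with $A^{-1}(0)\ne\emptyset$. All of its orbits are then bounded.

\begin{definition}
The operator $A$ has \emph{$K$-bounded turning}, where $K\ge1$, if
\begin{equation}\label{turn}
\|S(r)x-x\|\le K\|S(t)x-x\|,\qquad x\in\dom A,\quad0\le r\le t.
\end{equation}
A \emph{length potential} for $A$ is a Lipschitz function $V:\HH\to\R$ such that every orbit $p$ starting in $\dom A$ satisfies
\begin{equation}\label{pot}
\int_0^t\|\dot p(r)\|\,dr\le V(p(0))-V(p(t)),\qquad t\ge0.
\end{equation}
\end{definition}

Inequality \eqref{pot} is the condition of Caristi's theorem \cite{Caristi} in continuous time. The Lipschitz continuity of $V$ is what will allow perturbations.

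\begin{lemma}\label{secturn}
If $A$ is $\kappa$-sectorial, then it has $800\kappa$-bounded turning.
\end{lemma}

\begin{proof}
Fix $x\in\dom A$ and $t>0$. Put $p(r)=S(r)x$, $a(r)=-\dot p(r)$, $D=p(t)-x$ and
\[
\bar p=\frac1t\int_0^tp(r)\,dr,\quad X=\Big(\frac1{t^2}\int_0^t\!\!\int_0^t\|p(u)-p(v)\|^2du\,dv\Big)^{1/2},\quad Y=\max_{0\le r\le t}\|p(r)-x\|.
\]
Let $m(u,v)=\ip{a(u)-a(v)}{p(u)-p(v)}\ge0$, and let $\bar m$ be its mean over $[0,t]^2$. Then
\begin{equation}\label{mbar}
t\bar m=2\int_0^t\ip{a}{p-x}\,dr-2\Big\langle\int_0^ta\,dr,\bar p-x\Big\rangle=-\|D\|^2+2\ip{D}{\bar p-x}\le2\|D\|Y.
\end{equation}
Write $m(r,u,v)=m(r,u)+m(r,v)+m(u,v)$. Two applications of \eqref{three} give, for almost all $r,r',u,v$,
\[
\ip{a(r)-a(r')}{p(u)-p(v)}\le\kappa\big(m(r,u,v)+m(r',u,v)\big).
\]
For $0\le u<v\le t$, integrate over $r\in[u,v]$ and average over $r'\in[0,t]$. Since $\int_u^va=p(u)-p(v)$ and the mean of $a$ is $-D/t$, we obtain
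\[
\|p(u)-p(v)\|^2\le\|D\|\,\|p(u)-p(v)\|+2\kappa\int_0^tm(r,u,v)\,dr.
\]
This inequality is symmetric in $u,v$. Averaging it over $[0,t]^2$ gives $X^2\le\|D\|X+6\kappa t\bar m$. By \eqref{mbar},
\begin{equation}\label{X}
X\le\|D\|+\sqrt{12\kappa\|D\|Y}.
\end{equation}

Next let $r\in[0,t]$. By nonexpansiveness, $\|p(t+r)-p(r)\|\le\|D\|$ and
\[
\|p(t+r)-p(t)\|\le2\|p(u+r/2)-p(u)\|,\qquad u\in[0,t/2].
\]
The mean of the right-hand side over $u\in[0,t/2]$ is at most $\frac8t\int_0^t\|p-\bar p\|\le8X$. Passing from $x$ to $p(r)$ through $p(t)$ and $p(t+r)$, we get $Y\le2\|D\|+8X$. With \eqref{X} this yields $Y\le10\|D\|+Y/2+384\kappa\|D\|$, and so $Y\le800\kappa\|D\|$.
\end{proof}

For an arbitrary curve, bounded turning does not imply finite length, as the von Koch curve shows. The next lemma is the reason why it does for orbits. Chords of an orbit which start at the same point may form angles close to $\pi$, so the bounds on pairwise angles used in \cite{MP,DDD} are not available. We test the chords against resolvents instead.

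\begin{lemma}\label{cone}
Let $\HH=\R^n$, let $A$ have $K$-bounded turning, and put $\eta_0=(1+2K)^{-(n+1)}$. For every $x\in\dom A$ there is a unit vector $\xi$ such that
\[
\ip{\xi}{S(t)x-x}\ge\eta_0\|S(t)x-x\|,\qquad\forall t\ge0.
\]
\end{lemma}

\begin{proof}
Put $D(t)=S(t)x-x$. We may assume that $D$ is not identically zero. Fix $t$ with $D(t)\ne0$, and let $s=2K^2t$ and $R=(I+sA)^{-1}x-x$. Then $-R/s\in A(x+R)$, and monotonicity gives, almost everywhere,
\[
\frac{d}{dr}\,\frac12\|D(r)-R\|^2\le\frac1s\ip{R}{D(r)-R}\le\frac1{2s}\big(\|D(r)\|^2-\|R\|^2\big).
\]
Integrate over $[0,r]$ and use \eqref{turn}. For $0\le r\le t$ this gives
\[
\ip{R}{D(r)}\ge\frac12\Big(1-\frac{K^2r}{s}\Big)\|D(r)\|^2+\frac r{2s}\|R\|^2\ge\frac14\|D(r)\|^2+\frac{r}{4K^2t}\|R\|^2.
\]
In particular $R\ne0$, and the unit vector $\zeta_t=R/\|R\|$ satisfies
\begin{equation}\label{triang}
\ip{\zeta_t}{D(r)}\ge0\quad(0\le r\le t),\qquad\ip{\zeta_t}{D(t)}\ge\frac{\|D(t)\|}{2K}.
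\end{equation}

Let $U=\{D(t)/\|D(t)\|:D(t)\ne0\}$ and let $v$ belong to the convex hull of $U$. By Carath\'eodory's theorem, $v=\sum_{i=0}^n\lambda_iD(t_i)/\|D(t_i)\|$ with $t_0\le\dots\le t_n$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. By \eqref{triang},
\[
\|v\|\ge\ip{\zeta_{t_i}}{v}\ge\frac{\lambda_i}{2K}-\sum_{j>i}\lambda_j .
\]
Thus the numbers $h_i=\|v\|+\sum_{j\ge i}\lambda_j$ satisfy $h_i\le(1+2K)h_{i+1}$. Since $h_0\ge1$ and $h_{n+1}=\|v\|$, we have $\|v\|\ge\eta_0$. Let $v_0$ be the element of least norm in the closed convex hull of $U$. Then $\|v_0\|\ge\eta_0$ and $\ip{v_0}{u}\ge\|v_0\|^2$ for all $u\in U$. So $\xi=v_0/\|v_0\|$ has the required property.
\end{proof}

\begin{theorem}\label{potential}
Let $\HH=\R^n$. Then $A$ has a length potential if and only if it has $K$-bounded turning for some $K$. In that case there is a length potential with Lipschitz constant
\[
\Lambda=5^{n+1}(1+2K)^{(n+1)^2}.
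\]
In particular, if $A$ is $\kappa$-sectorial, it has a length potential whose Lipschitz constant depends only on $n$ and $\kappa$.
\end{theorem}

\begin{proof}
A length potential with Lipschitz constant $\Lambda$ bounds the length of an orbit on $[0,t]$ by $\Lambda\|S(t)x-x\|$. This implies bounded turning.

For the converse we use the mean width of the orbit, following \cite{MP}, but as a function of the starting point. Let $d\zeta$ be the uniform probability measure on the unit sphere, and put
\[
h(x,\zeta)=\inf_{t\ge0}\ip{\zeta}{S(t)x},\qquad W(x)=-\int h(x,\zeta)\,d\zeta,\qquad x\in\overline{\dom A}.
\]
Since every $S(t)$ is nonexpansive, $W$ is $1$-Lipschitz. Let $p$ be an orbit starting in $\dom A$. Each function $t\mapsto h(p(t),\zeta)$ is nondecreasing.

Fix $t>0$ at which $p$ and $W\circ p$ are differentiable. Let $\xi$ be given by Lemma \ref{cone} at the point $p(t)$, and let $\Gamma$ be the set of unit vectors within distance $\eta_0/2$ of $\xi$. For $\zeta\in\Gamma$ and $r\ge t$ we have $\ip{\zeta}{p(r)-p(t)}\ge\frac{\eta_0}2\|p(r)-p(t)\|$. Hence
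\[
h(p(t),\zeta)=\ip{\zeta}{p(t)},\qquad\ip{\zeta}{\dot p(t)}\ge\frac{\eta_0}2\|\dot p(t)\|,\qquad\zeta\in\Gamma.
\]
For $0<r<t$ we have $h(p(t-r),\zeta)\le\ip{\zeta}{p(t-r)}$, and therefore
\[
W(p(t-r))-W(p(t))\ge\int_\Gamma\ip{\zeta}{p(t)-p(t-r)}\,d\zeta.
\]
Dividing by $r$ and letting $r\to0$ gives $-(W\circ p)'(t)\ge\frac{\eta_0}2|\Gamma|\,\|\dot p(t)\|$, where $|\Gamma|$ is the measure of $\Gamma$. By the usual volume argument, the sphere is covered by at most $(1+4/\eta_0)^n$ caps congruent to $\Gamma$. So $|\Gamma|\ge(\eta_0/5)^n$ and $\frac{\eta_0}2|\Gamma|\ge1/\Lambda$. Integration in $t$ shows that $V=\Lambda\,W\circ P_{\overline{\dom A}}$ satisfies \eqref{pot}. The last assertion follows from Lemma \ref{secturn}.
\end{proof}

\begin{remark}
A solution of $\dot x+Ax\ni e(t)$ satisfies $\|x(t')-S(t'-t)x(t)\|\le\int_t^{t'}\|e\|$ for $t<t'$ \cite[Lemma 3.1]{Brezis}. If $V$ is a $\Lambda$-Lipschitz length potential, it follows that $\|x(t')-x(t)\|\le V(x(t))-V(x(t'))+(1+\Lambda)\int_t^{t'}\|e\|$. Summing over partitions shows that the length of $x$ on $[0,T]$ is at most
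\[
\Lambda\|x(T)-x(0)\|+(1+\Lambda)\int_0^T\|e(t)\|\,dt.
\]
Thus Theorem \ref{potential} gives maximal $L^1$-regularity, uniformly in $T$.
\end{remark}

\section{The perturbation resilience of finite length}\label{sec:transfer}

A step of a PC-algorithm differs from the corresponding piece of an orbit by an amount comparable to the step itself. So the length potential cannot be applied step by step. We show that over a block of steps these differences add up only in the $\ell^2$ sense, which is enough when the blocks are long.

Consider sequences $z^k,\hat y^k,u^k\in\HH$, $\tau_k>0$ and $\varepsilon_k,s_k,b_k\ge0$. Here $s_k$ measures the size of step $k$, and $b_k$ measures its perturbation. For $j<l$ put
\[
Q_{jl}=\Big(\sum_{k=j}^{l-1}s_k^2\Big)^{1/2},\qquad B_{jl}=\sum_{k=j}^{l-1}b_k,\qquad
\Delta_k=\tau_k\ip{u^k}{z^k-\hat y^k}-\frac{\tau_k^2}2\|u^k\|^2-\tau_k\varepsilon_k.
\]

\begin{condition}\label{scheme}
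There is $M\ge1$ such that, for all $k$ and all $j<l$:
\begin{itemize}
\item[(a)] $\ip{u^k-a}{\hat y^k-p}\ge-\varepsilon_k$ for every $(p,a)\in\gra A$;
\item[(b)] $\tau_k\le M$ and $\|z^{k+1}-z^k+\tau_ku^k\|\le Mb_k$;
\item[(c)] $\|u^k\|+\|z^k-\hat y^k\|+\sqrt{\varepsilon_k}\le Ms_k$;
\item[(d)] $Q_{jl}^2\le M\big(\max\{0,\sum_{k=j}^{l-1}\Delta_k\}+s_j\|z^l-z^j\|+s_j^2+B_{jl}^2\big)$.
\end{itemize}
\end{condition}

Property (a) says that $u^k$ lies in the $\varepsilon_k$-enlargement of $A$ at $\hat y^k$ \cite{BIS}. The condition is modelled on the hybrid proximal extragradient method \cite{SS,MS}, with the relative error test replaced by the block inequality (d). The comparison of iterates with orbits is a classical technique, surveyed in \cite{PS}. In this section, $\lesssim$ means inequality up to a factor depending only on $M$.

\begin{lemma}\label{shadow}
Assume Condition \ref{scheme}. Let $j<l$ and let $p$ be an orbit starting in $\dom A$. Put $T_j=0$, $T_{k+1}=T_k+\tau_k$ and $r_k=\|z^k-p(T_k)\|$. Let $\ell_k$ be the length of $p$ on $[T_k,T_{k+1}]$, and let $\ell=\sum_{k=j}^{l-1}\ell_k$. Then
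\[
Q_{jl}+\max_{j\le k\le l}r_k\lesssim P:=r_j+s_j+B_{jl}+\sqrt{s_j\ell}+\Big(\sum_{k=j}^{l-1}\ell_k^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
On $[T_k,T_{k+1}]$ put $z(t)=z^k-(t-T_k)u^k$ and $a(t)=-\dot p(t)$. By (b) and (c), $\|z(t)-\hat y^k\|\le M^2s_k$. By (a), almost everywhere on this interval,
\begin{align*}
\frac d{dt}\,\frac12\|z-p\|^2&=-\ip{u^k-a}{\hat y^k-p}-\ip{u^k-a}{z-\hat y^k}\\
&\le\varepsilon_k-\ip{u^k}{z-\hat y^k}+M^2s_k\|a\|.
\end{align*}
The integral of the last line is $-\Delta_k+M^2s_k\ell_k$. By (b), $\|z(T_{k+1})-p(T_{k+1})\|^2\ge r_{k+1}^2-2Mb_kr_{k+1}$. Hence
\begin{equation}\label{onestep}
\tfrac12r_{k+1}^2+\Delta_k\le\tfrac12r_k^2+M^2s_k\ell_k+Mb_kr_{k+1}.
\end{equation}
Write $Q=Q_{jl}$ and $r=\max_{j\le k\le l}r_k$. We have $|\Delta_k|\lesssim s_k^2$ and $\sum_ks_k\ell_k\le QP$. The partial sums of \eqref{onestep} therefore give $r^2\lesssim P^2+Q^2+Pr$, so $r\lesssim P+Q$. The full sum now gives $\sum_{k=j}^{l-1}\Delta_k\lesssim P(P+Q)$. Also $s_j\|z^l-z^j\|\le s_j(\ell+2r)\lesssim P(P+Q)$. By (d), $Q^2\lesssim P(P+Q)$. Thus $Q\lesssim P$, and then $r\lesssim P$.
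\end{proof}

\begin{theorem}\label{transfer}
Assume that $A$ has a $\Lambda$-Lipschitz length potential $V$ and that Condition \ref{scheme} holds. There is $c$, depending only on $M$ and $\Lambda$, such that
\begin{equation}\label{tr}
\sum_{k=0}^{t-1}s_k\le c\Big(\dist(z^0,A^{-1}(0))+s_0+\sum_{k=0}^{t-1}b_k\Big),\qquad\forall t\ge1.
\end{equation}
If $\sum_kb_k<+\infty$, then $z^k$ converges strongly to a zero of $A$.
\end{theorem}

\begin{proof}
Fix $j<l$. Let $p_0=(I+A)^{-1}(\hat y^j+u^j)$ and $a_0=\hat y^j+u^j-p_0\in Ap_0$. By (a), $\|\hat y^j-p_0\|^2\le\varepsilon_j$. So (c) gives $\|z^j-p_0\|\le Ms_j$ and $\|a_0\|\le Ms_j$. Apply Lemma \ref{shadow} to the orbit of $p_0$. By Lemma \ref{brezis}, $\ell_k\le M^2s_j$, and hence $P\lesssim s_j+B_{jl}+\sqrt{s_j\ell}$. By \eqref{pot}, $V(z^l)-V(z^j)\le-\ell+\Lambda(r_j+r_l)$. Consequently, for some $c_0=c_0(M)$ and $c_1=c_1(M,\Lambda)$,
\begin{equation}\label{block}
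\begin{aligned}
Q_{jl}+V(z^l)-V(z^j)&\le-\ell+c_0(1+\Lambda)\big(s_j+B_{jl}+\sqrt{s_j\ell}\,\big)\\
&\le c_1(s_j+B_{jl}).
\end{aligned}
\end{equation}

We now choose blocks which begin at small steps. Fix $t$, put $\Sigma=\sum_{k<t}s_k$, and let $N=\lceil8c_1^2\rceil$ and $m=\max\{1,\lfloor t/N\rfloor\}$. Set $j_0=0$ and $j_m=t$. For $0<i<m$ let $j_i$ minimize $s_k$ over $iN\le k<(i+1)N$. Then $0<j_{i+1}-j_i\le2N$ and $\sum_{0<i<m}s_{j_i}\le\Sigma/N$. The Cauchy--Schwarz inequality and \eqref{block} give
\[
\frac{\Sigma}{\sqrt{2N}}\le\sum_{i=0}^{m-1}Q_{j_ij_{i+1}}\le\Lambda\|z^t-z^0\|+c_1(s_0+B_{0t})+\frac{c_1}N\Sigma.
\]
By the choice of $N$, the last term is at most half of the left-hand side. Lemma \ref{shadow}, applied to the constant orbit at a zero $x^*$ of $A$, gives $\|z^t-z^0\|\lesssim\|z^0-x^*\|+s_0+B_{0t}$. This proves \eqref{tr}.

If $\sum_kb_k<+\infty$, then $\sum_k\|z^{k+1}-z^k\|<+\infty$ by (b), (c) and \eqref{tr}. So $z^k$ has a limit $z$. Moreover $\hat y^k\to z$, $u^k\to0$ and $\varepsilon_k\to0$. Passing to the limit in (a) and using maximality, we obtain $0\in Az$.
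\end{proof}

\section{Finite length of the inertial PC-algorithms with outer perturbations}\label{sec:pc}

\subsection{The length estimate}

We treat the two algorithms together.

\begin{algorithm}[Inertial PC-algorithms I and II with perturbations]\label{alg}
Fix $\alpha\in[0,1)$, $\gamma\in(0,2)$, $\nu\in(0,1)$, $0<\underline\beta\le\overline\beta$ and $x^{-1}=x^0\in\R^n$. At step $k$ compute
\begin{align*}
w^k&=x^k+\alpha(x^k-x^{k-1})+e_0^k,\\
y^k&=P_C(w^k-\beta_kF(w^k)+e_1^k),\\
d^k&=w^k-y^k-\beta_k(F(w^k)-F(y^k))+e_1^k,
\end{align*}
where $\beta_k\in[\underline\beta,\overline\beta]$ and $e_1^k$ satisfy
\begin{equation}\label{test}
\beta_k\|F(w^k)-F(y^k)\|+\|e_1^k\|\le\nu\|w^k-y^k\|.
\end{equation}
Put $\rho_k=\ip{w^k-y^k}{d^k}/\|d^k\|^2$, with $\rho_k=1$ if $w^k=y^k$. Then set
\begin{align*}
\text{(PC-algorithm I)}\qquad x^{k+1}&=w^k-\gamma\rho_kd^k+e_2^k,\\
\text{(PC-algorithm II)}\qquad x^{k+1}&=P_C(w^k-\gamma\rho_k\beta_kF(y^k)+e_2^k).
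\end{align*}
\end{algorithm}

The vectors $e_0^k$ and $e_2^k$ are arbitrary. With $\alpha=0$, this covers the algorithms of \cite{DGJK} with outer perturbations ($e_0^k=0$) and with bounded perturbations ($e_1^k=e_2^k=0$). Without perturbations it gives the methods called iPC I-2 and iPC II-2 there, with constant inertia. We assume that
\begin{equation}\label{alpha}
\alpha(1+\alpha)<\chi(1-\alpha)^2,\qquad
\chi=\begin{cases}(2-\gamma)/\gamma&\text{for PC-algorithm I},\\(2-\gamma)/2&\text{for PC-algorithm II}.\end{cases}
\end{equation}
For $\gamma=1$ this means $\alpha<1/3$ and $\alpha<\sqrt5-2$, respectively. For PC-algorithm I it is the usual convergence condition of the relaxed inertial proximal method \cite{AC}. It does not depend on the dimension or on the sector.

Let $A=F+N_C$. We use the notation
\begin{gather*}
\delta^k=x^k-x^{k-1},\qquad\eta^k=w^k-y^k,\qquad b_k=\|e_0^k\|+\|e_2^k\|,\\
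\lambda_k=\gamma\rho_k\beta_k,\qquad q^k=\gamma\rho_kd^k,\qquad g^k=w^k+e_2^k-x^{k+1},\qquad u^k=g^k/\lambda_k.
\end{gather*}
By \eqref{test}, $\|d^k-\eta^k\|\le\nu\|\eta^k\|$. Hence
\begin{equation}\label{basic}
\frac{1-\nu}{(1+\nu)^2}\le\rho_k\le\frac1{1-\nu},\qquad\gamma\frac{1-\nu}{1+\nu}\|\eta^k\|\le\|q^k\|\le\gamma\|\eta^k\|,\qquad\ip{q^k}{\eta^k}=\frac{\|q^k\|^2}\gamma.
\end{equation}
The definition of $y^k$ gives $d^k/\beta_k\in Ay^k$. So $\ip{d^k}{\eta^k}\le\ip{d^k}{w^k-x^*}$ for every solution $x^*$, which implies
\begin{equation}\label{start}
\|\eta^k\|\le\frac{1+\nu}{1-\nu}\dist(w^k,SOL(C,F)).
\end{equation}

\begin{lemma}\label{pcstep}
Assume Condition \ref{c2}. There are $\varepsilon_k\ge0$ such that Condition \ref{scheme}(a) holds with $\hat y^k=y^k$, and
\begin{gather}
\lambda_k\varepsilon_k\le\ip{g^k-q^k}{\eta^k+e_2^k-g^k},\qquad\|g^k\|\le5\|\eta^k\|+b_k,\label{eps}\\
2\ip{g^k}{\eta^k}-2\lambda_k\varepsilon_k-\|g^k\|^2\ge R_k-2\ip{g^k-q^k}{e_2^k},\label{diss}
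\end{gather}
where $R_k=\|g^k-q^k\|^2+\frac{2-\gamma}\gamma\|q^k\|^2$. Moreover $R_k\ge\chi\|g^k\|^2$.
\end{lemma}

\begin{proof}
In PC-algorithm I we have $g^k=q^k$ and $u^k\in Ay^k$, and we take $\varepsilon_k=0$.

In PC-algorithm II the vector $n^k=u^k-F(y^k)$ belongs to $N_C(x^{k+1})$. As in the analysis of the extragradient method in \cite{MS}, take $\varepsilon_k=\ip{n^k}{x^{k+1}-y^k}\ge0$. If $(p,a)\in\gra A$, then $\ip{F(y^k)-a}{y^k-p}\ge0$, because $F(y^k)\in Ay^k$. Also $\ip{n^k}{y^k-p}\ge-\varepsilon_k$. Adding these inequalities gives (a). Since $q^k-\lambda_kF(y^k)\in N_C(y^k)$ and $x^{k+1}\in C$, we have $\lambda_k\varepsilon_k\le\ip{g^k-q^k}{x^{k+1}-y^k}$. This is the first inequality in \eqref{eps}.

In both cases, that inequality and $\varepsilon_k\ge0$ give $\|g^k-q^k\|\le\|\eta^k+e_2^k-q^k\|$. The bound on $\|g^k\|$ follows because $\|q^k\|\le2\|\eta^k\|$. Substituting the bound on $\lambda_k\varepsilon_k$ and the identity in \eqref{basic} into the left-hand side of \eqref{diss} proves \eqref{diss}. Finally, $R_k=\chi\|g^k\|^2$ in PC-algorithm I, and the minimum of $R_k$ over all vectors $q^k$ is $\frac{2-\gamma}2\|g^k\|^2$.
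\end{proof}

\begin{theorem}\label{main}
Assume that Conditions \ref{c1}--\ref{c3} and \eqref{alpha} hold. There is a constant $c$, depending only on $n,\sigma,\alpha,\gamma,\nu$ and $\overline\beta/\underline\beta$, such that every sequence generated by Algorithm \ref{alg} satisfies, for all $t\ge1$,
\begin{equation}\label{mainest}
\sum_{k=0}^{t-1}\big(\|x^{k+1}-x^k\|+\|w^k-y^k\|\big)\le c\Big(\dist(x^0,SOL(C,F))+\sum_{k=0}^{t-1}\big(\|e_0^k\|+\|e_2^k\|\big)\Big).
\end{equation}
If $\{e_0^k\}$ and $\{e_2^k\}$ are summable, then $\{x^k\}$ has finite length and converges to a solution of \eqref{vip}.
\end{theorem}

\begin{proof}
Replacing $F$ by $\overline\beta F$ and $\beta_k$ by $\beta_k/\overline\beta$, we may assume $\overline\beta=1$. By Lemma \ref{local}, $A=F+N_C$ is $35(1+\sigma)$-sectorial. By Theorem \ref{potential}, it has a length potential whose Lipschitz constant depends only on $n$ and $\sigma$. We verify Condition \ref{scheme}. In doing so, all implied constants depend only on $\alpha,\gamma,\nu,\underline\beta$.

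Put $\theta=\alpha/(1-\alpha)$ and
\begin{equation}\label{z}
z^k=x^k+\theta\delta^k,\qquad\tau_k=(1+\theta)\lambda_k.
\end{equation}
Take $\hat y^k=y^k$ and $s_k=\|\delta^k\|+\|\eta^k\|+b_k$. Since $\delta^{k+1}=\alpha\delta^k-g^k+e_0^k+e_2^k$, we have
\begin{equation}\label{zstep}
z^{k+1}-z^k+\tau_ku^k=(1+\theta)(e_0^k+e_2^k),\qquad z^k-y^k=\theta\alpha\delta^k+\eta^k-e_0^k.
\end{equation}
By \eqref{basic}, $\lambda_k$ is bounded above and away from zero. So (a), (b) and (c) follow from Lemma \ref{pcstep} and \eqref{zstep}. We also have $\|\delta^{k+1}\|=O(s_k)$.

To prove (d), choose $\chi'\in(0,\chi)$ with $h_1:=\chi'(1-\alpha)^2-\alpha(1+\alpha)>0$. Then $h_2:=\chi'(1-\alpha)-\theta$ is positive too. By Lemma \ref{pcstep} and \eqref{basic}, there is a constant $h_3>0$ with
\[
R_k\ge\chi'\|g^k\|^2+(1-\chi'/\chi)R_k\ge\chi'\|g^k\|^2+h_3\|\eta^k\|^2.
\]
Let $v^k=\alpha\delta^k-g^k$. Then $\|v^k-\delta^{k+1}\|\le b_k$ and
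\[
\|g^k\|^2=\|v^k-\alpha\delta^k\|^2\ge(1-\alpha)\|v^k\|^2-\alpha(1-\alpha)\|\delta^k\|^2.
\]
Using \eqref{zstep}, then \eqref{diss}, and then the last two displays, we obtain
\begin{align*}
2(1-\alpha)\Delta_k&=2\ip{g^k}{\eta^k}-2\lambda_k\varepsilon_k-\|g^k\|^2+\theta\big(\alpha^2\|\delta^k\|^2-\|v^k\|^2\big)-2\ip{g^k}{e_0^k}\\
&\ge R_k+\theta\big(\alpha^2\|\delta^k\|^2-\|v^k\|^2\big)-O(b_ks_k)\\
&\ge h_2\big(\|\delta^{k+1}\|^2-\|\delta^k\|^2\big)+h_1\|\delta^k\|^2+h_3\|\eta^k\|^2-O(b_ks_k).
\end{align*}
Sum over $j\le k<l$ and use $b_k^2\le b_ks_k$. This gives
\[
\tfrac13\min\{h_1,h_3\}\,Q_{jl}^2\le2(1-\alpha)\sum_{k=j}^{l-1}\Delta_k+h_2s_j^2+O(B_{jl}Q_{jl}),
\]
and (d) follows by Young's inequality.

Finally, $z^0=x^0$, and $s_0=O(\dist(x^0,SOL(C,F))+b_0)$ by \eqref{start}. Theorem \ref{transfer} yields \eqref{mainest}. For summable perturbations it also gives the convergence of $z^k$ to a solution, and $z^k-x^k=\theta\delta^k\to0$.
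\end{proof}

In particular, \eqref{hyp} holds with $\alpha_k=\alpha$ and no safeguard. Since \eqref{mainest} is valid for every finite $t$, it also applies to perturbations which are not known in advance to be summable.

\begin{corollary}\label{gain}
Under the assumptions of Theorem \ref{main}, suppose that
\[
\|e_0^k\|+\|e_2^k\|\le\mu\|x^k-x^{k-1}\|+\zeta_k,
\]
where $0\le\mu<1/c$, $\zeta_k\ge0$ and $\sum_k\zeta_k<+\infty$. Then the perturbations are summable, $\{x^k\}$ converges to a solution, and the residuals $r_k=\dist(0,F(y^k)+N_C(y^k))$ satisfy
\[
\sum_{k=0}^\infty r_k\le\frac{2c}{\underline\beta(1-\mu c)}\Big(\dist(x^0,SOL(C,F))+\sum_{k=0}^\infty\zeta_k\Big),\qquad\min_{k<t}r_k=o(1/t).
\]
\end{corollary}

\begin{proof}
Since $x^{-1}=x^0$, the terms containing $\mu$ can be absorbed into the left-hand side of \eqref{mainest}. Moreover $r_k\le\|d^k\|/\beta_k\le2\|w^k-y^k\|/\underline\beta$. For the last assertion, bound the minimum by the mean over $t/2\le k<t$.
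\end{proof}

These estimates concern the points $y^k$ themselves, whereas the $O(1/t)$ estimates of \cite{CGH,DGJK} concern their weighted averages. The perturbations in Corollary \ref{gain} may point in any direction, for instance in a descent direction of a secondary objective, as in the superiorization methodology \cite{CDH}.

\subsection{The necessity of the sector condition}

When $C$ is the whole space and there are no perturbations, $d^k=\beta_kF(y^k)$ and the two PC-algorithms coincide.

\begin{theorem}\label{converse}
Let $F$ satisfy Condition \ref{c2}. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ satisfies Condition \ref{c3}.
\item[(ii)] For every $m$ and all values of $\alpha,\gamma,\nu,\overline\beta/\underline\beta$ subject to \eqref{alpha}, estimate \eqref{mainest} holds with a single constant for all solvable VIs given by an affine transform of $F$ on $\R^m$ and a closed convex subset of $\R^m$.
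\item[(iii)] There are $\gamma\in(0,2)$ and $c>0$ with the following property. Let $G$ be an affine transform of $F$ on $\R^2$ with $G(0)=0$. Then, for all sufficiently small constant steps $\beta$ and all $x^0$, the unperturbed algorithm for $G$ with $C=\R^2$ and $\alpha=0$ satisfies $\sum_k\|x^{k+1}-x^k\|\le c\|x^0\|$.
\end{itemize}
\end{theorem}

\begin{proof}
If (i) holds, then by Lemma \ref{local} all affine transforms of $F$ are $35(1+\sigma)$-sectorial. So they satisfy Condition \ref{c3} with the constant $105(1+\sigma)$, and Theorem \ref{main} gives (ii). Clearly (ii) implies (iii).

Assume that (iii) holds and (i) fails. Let $0<\epsilon<\min\{1/4,1/(8c)\}$. There are a point $\bar x$ of differentiability of $F$ and vectors $u,v$ such that, after scaling them and possibly exchanging them,
\[
\ip{F'(\bar x)u}{v}-\ip{F'(\bar x)v}{u}=2,\qquad\ip{F'(\bar x)u}{u}+\ip{F'(\bar x)v}{v}\le\epsilon.
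\]
Let $E$ have the columns $u,v$, and put $G(\xi)=E^T(F(\bar x+E\xi)-F(\bar x))$. Then $G'(0)-J$ is symmetric and positive semidefinite, with trace at most $\epsilon$. So there is $r>0$ with $\|G(\xi)-J\xi\|\le2\epsilon\|\xi\|$ for $\|\xi\|\le2r$.

Run the algorithm with $\|x^0\|=r$ and with $\beta\le\epsilon$ small enough for (iii) and \eqref{test}. Since $\ip{q^k}{x^k}\ge\ip{q^k}{\eta^k}=\|q^k\|^2/\gamma$, the norms $\|x^k\|$ do not increase. Thus
\[
\|x^k-y^k\|\le2\epsilon\|x^k\|\le\tfrac12\|x^k\|,\qquad\|G(y^k)\|\ge\tfrac12\|y^k\|\ge\tfrac14\|x^k\|,
\]
and consequently
\[
\ip{G(y^k)}{x^k}\le2\epsilon\|y^k\|^2+2\epsilon\|x^k\|\|G(y^k)\|\le8\epsilon\|x^k\|\|G(y^k)\|.
\]
As $x^k-x^{k+1}=\lambda_kG(y^k)$, it follows that $\|x^k\|-\|x^{k+1}\|\le8\epsilon\|x^{k+1}-x^k\|$. Finite length implies $G(y^k)\to0$, and hence $x^k\to0$. Summation gives $r\le8\epsilon cr<r$, a contradiction.
\end{proof}

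Theorem \ref{converse} concerns uniform bounds; a particular problem may have sequences of finite length without Condition \ref{c3}. The next example shows that monotonicity alone does not ensure even this.

\begin{example}\label{ex1}
There is a monotone Lipschitz mapping $F$ on $C=\R^2$, with $0$ as its only zero, which has the following property. For every $\alpha\in[0,1)$ and $\gamma\in(0,2)$, every sufficiently small constant step $\beta$ and every $x^0\ne0$, the unperturbed Algorithm \ref{alg} generates a sequence of infinite length.

Write $r=\|x\|$ and let $G(x)=\varphi(r)x/r+\psi(r)Jx$, $G(0)=0$, where
\[
\varphi(r)=\min\{\max\{4r-2,0\},6\},\qquad\psi(r)=\min\{\max\{r-1,0\},1\}.
\]
In the polar frame, the symmetric part of $G'$ has diagonal entries $\varphi'$ and $\varphi/r$ and off-diagonal entry $r\psi'/2$. It is positive semidefinite, so the Lipschitz mapping $G$ is monotone. Put $a_0=1/32$, $a_{i+1}=a_i^2$ and $F(x)=\sum_{i\ge0}a_i^2G(x/a_i)$. Then $F$ is monotone and Lipschitz, and $\ip{F(x)}x>0$ for $x\ne0$. If $a_j/16\le r\le a_j/2$, then $F(x)=\mu_jx/r+\Omega_jJx$, where $\Omega_j=\sum_{i>j}a_i\le2a_j^2$ and $0\le\mu_j\le6a_j^2\Omega_j$. On this annulus, therefore,
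\begin{equation}\label{annulus}
\ip{F(x)}x\le6a_j^2\|F(x)\|,\qquad\|F(x)\|\le a_j^2.
\end{equation}

Fix $\epsilon\in(0,1-\alpha)$. If $\|\delta^k\|\le\epsilon\|x^k\|$, then $\|g^k\|\le2\|\eta^k\|\le4\beta L\|x^k\|$. For small $\beta$ this gives $\|\delta^{k+1}\|\le\epsilon(1-\epsilon)\|x^k\|\le\epsilon\|x^{k+1}\|$. By induction these bounds hold for all $k$. Taking $\epsilon$ and then $\beta$ small, we ensure that the points $z^k$ of \eqref{z} are nonzero, and that $\|z^{k+1}-z^k\|$ and $\|z^k-y^k\|$ are at most $\|z^k\|/10$.

Suppose that the length is finite. Since $q^k=g^k=\alpha\delta^k-\delta^{k+1}$, the numbers $s_k=\|\delta^k\|+\|\eta^k\|$ are summable by \eqref{basic}. Hence $F(y^k)\to0$ and $z^k\to0$. We have $z^{k+1}=z^k-\tau_kF(y^k)$. So whenever $a_j/8\le\|z^k\|\le a_j/4$, \eqref{annulus} gives
\[
\|z^k\|^2-\|z^{k+1}\|^2\le2\tau_ka_j^2\big(6\|F(y^k)\|+\|z^k-y^k\|\big)\le c'a_j^2s_k,
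\]
with $c'$ independent of $j$ and $k$. For each large $j$, consecutive steps of this kind take $\|z^k\|$ from at least $9a_j/40$ to below $a_j/8$. The sum of $s_k$ over these steps is bounded below by a positive number independent of $j$. Different $j$ give disjoint sets of steps, which is a contradiction.
\end{example}

\begin{remark}
Finite dimension is needed too, as for gradient descent on quadratics \cite{GBR}. On $\ell^2$ let $F(x)=(2^{-i}x_i)_{i\ge2}$, and take $\alpha=0$, $\beta=\gamma=1$ and $x_i^0=1/i$. Here $\rho_k\in[1,4/3]$, so each step reduces $x_i^k$ by a fraction between $2^{-i-1}$ and $2^{1-i}$. The steps with $2^i\le k<2^{i+1}$ then have total length at least $1/(512i)$, and the length is infinite. We have not tried to optimize the dependence of $c$ on $n$.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Cyclic and string-averaging projections}

The method of cyclic projections iterates $T=P_{C_m}\cdots P_{C_1}$. String-averaging methods \cite{CEH} iterate a convex combination of such products. Their perturbation resilience is the basis of superiorization \cite{CDH}, and it has been quantified under regularity assumptions on the sets \cite{BRZ}. The next theorem needs no such assumption, and the sets need not intersect. We state it for the proximal mappings $\prox_f=(I+\partial f)^{-1}$ of proper lower semicontinuous convex functions, which include the projections. The sector estimate in the proof is a nonlinear counterpart of the numerical range estimate for products of orthogonal projections in \cite{DD}.

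\begin{theorem}\label{cyclic}
Let $T:\R^n\to\R^n$ be a convex combination of mappings, each of which is a composition of at most $m$ proximal mappings. Assume that $\Fix T\ne\emptyset$. There is $c$, depending only on $n$ and $m$, such that every sequence $x^{k+1}=Tx^k+e^k$ satisfies
\[
\sum_{k=0}^{t-1}\|x^{k+1}-x^k\|\le c\Big(\dist(x^0,\Fix T)+\sum_{k=0}^{t-1}\|e^k\|\Big),\qquad\forall t\ge1.
\]
Without perturbations, $\|x^{k+1}-x^k\|$ is $o(1/k)$ and is at most $c\dist(x^0,\Fix T)/(k+1)$.
\end{theorem}

\begin{proof}
Let $A=I-T$ and $\mu=\frac12+\frac1{2m}$. We claim that $A$ is $m$-sectorial and that
\begin{equation}\label{coco}
\ip{Ax-Ay}{x-y}\ge\mu\|Ax-Ay\|^2.
\end{equation}
Both properties pass to convex combinations, and $I$ is a proximal mapping. So it suffices to consider $T=\prox_{f_m}\circ\dots\circ\prox_{f_1}$.

Given $x_1,x_2,x_3$, put $x_r^{(0)}=x_r$, $x_r^{(i)}=\prox_{f_i}(x_r^{(i-1)})$ and $a_r^{(i)}=x_r^{(i-1)}-x_r^{(i)}$ for $r=1,2,3$. Then
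\[
a_r^{(i)}\in\partial f_i(x_r^{(i)}),\qquad Ax_r=\sum_{i=1}^ma_r^{(i)},\qquad x_r=x_r^{(i)}+\sum_{j\le i}a_r^{(j)}.
\]
Mark by a superscript $(i)$ the quantities of Definition \ref{defsec} for the three pairs $(x_r^{(i)},a_r^{(i)})$. Write $U_i=a_1^{(i)}-a_3^{(i)}$ and $W_i=a_2^{(i)}-a_3^{(i)}$. The quantities of $A$ are
\begin{align}
m_{13}&=\sum_im_{13}^{(i)}+\frac12\sum_i\|U_i\|^2+\frac12\Big\|\sum_iU_i\Big\|^2,\label{m13}\\
\omega_{123}&=\sum_i\omega_{123}^{(i)}+\sum_{j<i}\big(\ip{U_i}{W_j}-\ip{W_i}{U_j}\big),\notag
\end{align}
with formulas analogous to \eqref{m13} for $m_{23}$ and $m_{12}$. Since $\|\sum_iU_i\|^2\le m\sum_i\|U_i\|^2$, \eqref{m13} implies \eqref{coco}. Each $\partial f_i$ is $1$-sectorial, so
\[
|\omega_{123}|\le\sum_im_{123}^{(i)}+\frac{m-1}2\sum_i\big(\|U_i\|^2+\|W_i\|^2\big)\le m\cdot m_{123}.
\]
This proves the claim.

The operator $A$ is monotone and continuous, hence maximal monotone, and Theorem \ref{potential} gives it a length potential. Put
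\[
z^k=x^k,\quad u^k=Ax^k,\quad\hat y^k=x^k-2\mu u^k,\quad\tau_k=1,\quad\varepsilon_k=\mu\|u^k\|^2,\quad s_k=\|u^k\|,\quad b_k=\|e^k\|.
\]
By \eqref{coco}, for every $p$,
\[
\ip{u^k-Ap}{\hat y^k-p}\ge\mu\|u^k-Ap\|^2-2\mu\ip{u^k-Ap}{u^k}\ge-\varepsilon_k.
\]
Also $\Delta_k=s_k^2/(2m)$. Thus Condition \ref{scheme} holds with $M$ depending only on $m$. Since $s_0\le2\dist(x^0,\Fix T)$ and $\|x^{k+1}-x^k\|\le s_k+b_k$, Theorem \ref{transfer} gives the length bound. Without perturbations the step lengths are nonincreasing, because $T$ is nonexpansive. The last assertion follows.
\end{proof}

The length in Theorem \ref{cyclic} is that of the sequence of complete cycles. The path through the intermediate projections is infinitely long whenever the sets have no common point.

\subsection{Sparse signal recovery}

The experiments of \cite{DGJK} concern the LASSO problem, in which $F$ is the gradient of a least squares function and $C$ is an $\ell_1$-ball. The best method there is the inertial PC-algorithm II with $\gamma=1$ and $\alpha=0.8$. These values lie outside \eqref{alpha}. For gradients, however, Condition \ref{scheme}(d) can be obtained from the objective function. The next theorem covers $\alpha=0.8$ for every constant step $\beta\le1/(3L)$, with no safeguard.

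\begin{theorem}\label{lasso}
Assume Conditions \ref{c1} and \ref{c2}, and let $F=\nabla f$. Consider PC-algorithm II in Algorithm \ref{alg} with $\gamma=1$, $e_1^k=0$, $\beta_k=\beta$ and $\nu=\beta L$. If $\beta L\le1/3$ and $\alpha^2<1-\beta L$, then the conclusions of Theorem \ref{main} hold, with $c$ depending only on $n$, $\alpha$ and $\beta L$.
\end{theorem}

\begin{proof}
Rescale $f$ so that $\beta=1$ and $L\le1/3$. By the Baillon--Haddad theorem \cite{BH}, $\ip{F(w^k)-F(y^k)}{\eta^k}\ge L^{-1}\|F(w^k)-F(y^k)\|^2$. This gives $\ip{\eta^k-d^k}{d^k}\ge0$. Hence $1\le\rho_k=\lambda_k\le1/(1-L)$ and $\|u^k-g^k\|\le L\|g^k\|$.

Put $\pi^k=x^{k+1}-y^k=\eta^k+e_2^k-g^k$. We have $u^k-F(y^k)\in N_C(x^{k+1})$ and $\eta^k-F(w^k)\in N_C(y^k)$. By the monotonicity of $N_C$,
\[
\|\pi^k\|\le\|u^k-g^k+e_2^k+F(w^k)-F(y^k)\|\le L\|g^k\|+b_k+L\big(\|\pi^k\|+\|g^k\|+b_k\big).
\]
So $\|\pi^k\|\le\|g^k\|+2b_k$. Define $z^k$ and $\tau_k$ by \eqref{z}, and now take
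\[
\hat y^k=x^{k+1},\qquad\varepsilon_k=\tfrac L2\|\pi^k\|^2,\qquad s_k=\|\delta^k\|+\|\delta^{k+1}\|+b_k.
\]
Convexity and the descent lemma at $y^k$, together with $u^k-F(y^k)\in N_C(x^{k+1})$, give
\begin{equation}\label{sub}
f(p)\ge f(x^{k+1})+\ip{u^k}{p-x^{k+1}}-\varepsilon_k,\qquad\forall p\in C.
\end{equation}
For $(p,a)\in\gra A$ we also have $f(x^{k+1})\ge f(p)+\ip a{x^{k+1}-p}$. Adding this to \eqref{sub} gives Condition \ref{scheme}(a). Properties (b) and (c) follow from \eqref{zstep} and $\|g^k\|\le s_k$.

For $k\ge1$ take $p=x^k$ in \eqref{sub}. Since $\|g^k+\delta^{k+1}-\alpha\delta^k\|\le b_k$ and $1\ge1/\rho_k\ge1-L\ge L$, we obtain
\begin{align*}
f(x^k)-f(x^{k+1})&\ge\frac1{2\rho_k}\big(\|g^k\|^2+\|\delta^{k+1}\|^2-\alpha^2\|\delta^k\|^2\big)-\frac L2\|g^k\|^2-O(b_ks_k)\\
&\ge\frac{1-L}2\|\delta^{k+1}\|^2-\frac{\alpha^2}2\|\delta^k\|^2-O(b_ks_k).
\end{align*}
On the other hand, \eqref{sub} with $k=j$ and $p=x^l$ gives
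\[
f(x^{j+1})-f(x^l)\le\|u^j\|\|x^l-x^{j+1}\|+\varepsilon_j=O\big(s_j\|z^l-z^j\|+s_jQ_{jl}\big).
\]
Sum the preceding inequality over $j<k<l$ and use $\alpha^2<1-L$. This yields
\[
Q_{jl}^2=O\big(s_j\|z^l-z^j\|+(s_j+B_{jl})Q_{jl}\big),
\]
which implies (d). Finally, $\|\eta^k\|=O(s_k)$, and $s_0=O(\dist(x^0,SOL(C,F))+b_0)$ by \eqref{start} and the bound on $\|g^0\|$ in \eqref{eps}. The operator $\nabla f+N_C$ is $1$-sectorial, so Theorems \ref{potential} and \ref{transfer} complete the proof.
\end{proof}

\end{document}
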